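\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ein}{Ein}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\N{\mathbb{N}}
\newcommand\C{\mathbb{C}}
\newcommand\M{\mathbb{M}}
\newcommand\R{\mathbb{R}}
\newcommand\EE{\mathcal{E}}
\newcommand\Hav{H_{\mathrm{av}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sharp entanglement estimates for subspaces of a tensor product, and application to Quantum Information Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among the $d$-dimensional subspaces of $\C^k\otimes\C^n$, $k\le n$, we look for those whose least entangled unit vector has the largest entropy. Let $n\to\infty$ with $k/n\to\theta\in(0,1]$ and $d\ll n^2/\ln n$. A uniformly random subspace then misses the value $\ln k$ by Page's constant $\theta/2$. We show that this is optimal if $d\gg n$, and that it is not if $1\ll d\ll n/\ln n$. In the latter range the optimal loss is an explicit smaller constant, equal to $1-\gamma\approx 0.4228$ for $\theta=1$, and it is reached with bosonic annihilation operators. For $\theta=1$ we also find the optimal loss for every fixed $d$.

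The main tool is a sharp trace inequality for circular complex Gaussian matrices with arbitrary covariance. It implies that the entanglement of formation of a finite-dimensional state is at most the mean of its two marginal entropies minus its subentropy. It also implies that the classical capacities of a channel on $\M_d(\C)$ and of its complement add up to at least $2(\ln d-\frac12-\dots-\frac1d)$. Both bounds are optimal when the dimensions of the two tensor factors are unrestricted.
\end{abstract}

\section{Introduction}

A basic question in Quantum Information Theory is how entangled all the vectors of a subspace can be at once. For a subspace $V$ of $\C^k\otimes\C^n$ with $k\le n$, let $H_{\min}(V)$ be the smallest entropy of entanglement of a unit vector of $V$. This is the Minimum Output Entropy (MOE) of the quantum channel whose Stinespring isometry has range $V$. The question is to compute
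\begin{equation}\label{eq:S}
S_{k,n,d}=\max_{\dim V=d}H_{\min}(V),
\end{equation}
that is, the largest MOE of a channel from $\M_d(\C)$ to $\M_k(\C)$ with at most $n$ Kraus operators. One has $S_{k,n,d}=\ln k$ exactly when $d\le n/k$, see \cite{GW}, and \cite{LZCS} for recent related work.

Beyond this range, the standard way to obtain a highly entangled subspace is to pick it at random. A random vector has entropy about $\ln k-k/2n$ \cite{Page,FK}, and Hayden, Leung and Winter \cite{HLW} showed that the same holds for all the vectors of a very large random subspace. For fixed $k$ and $d$ proportional to $n$, the limit of $H_{\min}(V)$ was computed in \cite{BCN1,BCN2}, and Collins and Parraud \cite{CP} obtained estimates in finite dimension. Results of this kind are behind the violation of the additivity of the MOE \cite{Has,ASW}, for which there are now other random models \cite{LLNW} and explicit examples \cite{SG}. All of them bound \eqref{eq:S} from below. They do not say whether a random subspace is the best one.

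In this paper we answer this question when $k$ and $n$ are comparable and $d\ll n^2/\ln n$, outside a logarithmic window around $d=n$. For two factors of the same dimension the result reads as follows, with $\gamma$ the Euler constant.

\begin{theorem}[For the general statement, see Theorem \ref{thm:main}]
As $n\to\infty$,
$$
\ln n-S_{n,n,d}\longrightarrow
\begin{cases}
\ln d-\frac12-\frac13-\dots-\frac1d & \text{if $d$ is fixed},\\
1-\gamma & \text{if } 1\ll d\ll n/\ln n,\\
1/2 & \text{if } n\ll d\ll n^2/\ln n.
\end{cases}
$$
A uniformly random subspace gives $1/2$ in all three cases.
\end{theorem}

The main difficulty is to obtain a bound which holds for every subspace. In the first two cases it comes from a sharp inequality for Gaussian matrices, Theorem \ref{thm:gauss}. One form of this inequality does not involve the dimensions, and it has two further consequences. Theorem \ref{thm:EF} shows that the largest entanglement of formation of a state on $\C^n\otimes\C^n$ with a fixed nonzero spectrum is $\ln n-Q-o(1)$, where $Q$ is the subentropy of that spectrum. For two qubits this maximization problem was solved in \cite{VAD}. Theorem \ref{thm:mask} gives the exact infimum, over all channels with a given input dimension, of the sum of the classical capacities of a channel and of its complement. This is an optimal quantitative form of the no-hiding and no-masking theorems \cite{BP,MPSS}; earlier approximate versions can be found in \cite{LM}.

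The closest earlier result that we know of is due to Jozsa, Robb and Wootters \cite{JRW}. They proved that the accessible information of an ensemble of pure states is at least the subentropy, with equality for their Scrooge ensemble. In our language this is the case of subspaces of diagonal matrices, and we use their ensemble in Lemma \ref{lem:scrooge}. What we add is that noncommuting square matrices never do better, and the determination of what replaces diagonal matrices in the rectangular case.

Our proof starts with Gaussian integration by parts and H\"older's inequality, as in a standard proof of the noncommutative Khintchine inequality \cite{Tropp}. Sharp constants in that inequality are known for even exponents \cite{Buch}, and in the lower bound for the trace norm, where the extremizers are fermionic \cite{HM}. The new step is to use this estimate only at the maximizer of a suitable functional, where it becomes a closed inequality. The range $d\gg n$ relies on the intrinsic freeness phenomenon of \cite{BBvH} and on a functional similar to that of \cite{HLN}.

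Section 2 sets up the notations and states the two main theorems, which are proved in Section 3. Section 4 contains the applications to mixed states and to channels.

\section{Notations and main theorems}

All spaces are finite dimensional and all logarithms are natural. We identify $\C^k\otimes\C^n$ with the space $\M_{k,n}(\C)$ of $k\times n$ matrices, with the norm $\norm{x}_2=\sqrt{\tr(xx^*)}$. Traces are not normalized. The entropy of a density matrix is $H(\rho)=-\tr(\rho\ln\rho)$. For a subspace $V$ we set
$$H_{\min}(V)=\min_{x\in V,\ \norm{x}_2=1}H(xx^*),\qquad \Hav(V)=\E\, H(xx^*),$$
where in the second formula $x$ is uniform on the unit sphere of $V$.

Throughout, $z_1,z_2,\dots$ are independent standard complex Gaussian variables. By a \emph{Gaussian matrix} we mean a finite sum $X=\sum_i z_iU_i$ with deterministic $U_i\in\M_{k,n}(\C)$. Its law is determined by its covariance, which can be any positive semidefinite operator on $\C^k\otimes\C^n$. We write
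$$R=\E\, XX^*=\sum_iU_iU_i^*,\qquad T=\E\, X^*X=\sum_iU_i^*U_i .$$
We say that $X$ is \emph{diagonal} if, in suitable orthonormal bases of $\C^k$ and $\C^n$, all the $U_i$ vanish off the main diagonal.

For $0<\theta<1$, let $\xi_\theta$ be the rescaled geometric variable given by
$$\P\big(\xi_\theta=(1-\theta)j\big)=(1-\theta)\theta^{j-1},\qquad j=1,2,\dots,$$
and let $\xi_1$ be a standard exponential variable. The variable $\xi_\theta$ has mean $1$ and variance $\theta$, and its law is weakly continuous in $\theta\in(0,1]$. Hence $\EE(\theta)=\E[\xi_\theta\ln\xi_\theta]$ is continuous. Explicitly,
$$\EE(1)=1-\gamma,\qquad \EE(\theta)=\ln(1-\theta)+(1-\theta)^2\sum_{j\ge2}\theta^{j-1}j\ln j\quad\text{for }\theta<1 .$$
The \emph{subentropy} \cite{JRW} of a density matrix $\rho$ with eigenvalues $\lambda_1,\dots,\lambda_d$ is
\begin{equation}\label{eq:Q}
Q(\rho)=1-\gamma-\E[Y\ln Y],\qquad Y=\sum_i\lambda_i|z_i|^2 .
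\end{equation}
For distinct eigenvalues, expanding the density of $Y$ in exponentials gives the usual expression $-\sum_i\lambda_i^d\ln\lambda_i/\prod_{j\ne i}(\lambda_i-\lambda_j)$. We set
$$Q_d=Q(I_d/d)=\ln d-\sum_{j=2}^d\frac1j ,$$
which increases to $1-\gamma$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $k\le n$. Every subspace $V\subset\C^k\otimes\C^n$ of dimension $d\geq 1$ satisfies
\begin{equation}\label{eq:nonasymp}
H_{\min}(V)\le \Hav(V)\le\ln k-\EE(k/n)+(1-\gamma-Q_d).
\end{equation}
Assume now that $k$ and $d$ depend on $n$, and that $k/n\to\theta\in(0,1]$ as $n\to\infty$.
\begin{enumerate}[(i)]
\item If $\theta=1$ and $d$ is fixed, then $\ln k-S_{k,n,d}\to Q_d$.
\item If $d\to\infty$ and $d\ln n/n\to0$, then $\ln k-S_{k,n,d}\to\EE(\theta)$.
\item If $d/n\to\infty$ and $d\ln n/n^2\to0$, then $\ln k-S_{k,n,d}\to\theta/2$.
\end{enumerate}
Moreover $\EE(\theta)<\theta/2$, and as soon as $d\ln n/n^2\to0$, a uniformly random subspace $V$ of dimension $d$ satisfies $\ln k-H_{\min}(V)\to\theta/2$ in probability.
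\end{theorem}

For $k=n$, the bound \eqref{eq:nonasymp} is simply $\Hav(V)\le\ln n-Q_d$. For small $\theta$ one has $\EE(\theta)\sim(2\ln2-1)\theta$. The upper limit in (iii) is the natural one. Indeed the projection on $V$ of a random product unit vector has mean square norm $t=d/kn$. So $V$ contains a unit vector $x$ such that $xx^*$ has an eigenvalue at least $t$, and $\ln k-S_{k,n,d}\ge t\ln k-\ln 2$. This tends to infinity if $d\gg n^2/\ln n$.

The bound \eqref{eq:nonasymp} is a consequence of the following inequalities.

\begin{theorem}\label{thm:gauss}
Let $X$ be a Gaussian matrix of size $k\times n$, and let $\varphi$ be one of the functions
$$\ln(1+x),\qquad x^\alpha\ \ (0<\alpha<1),\qquad -x\ln x,\qquad -x^\alpha\ \ (1<\alpha<2).$$
Then
\begin{equation}\label{eq:A}
\E\tr\varphi(XX^*)\le\frac12\,\E\tr\varphi(\xi_1R)+\frac12\,\E\tr\varphi(\xi_1T),
\end{equation}
with equality if and only if $X$ is diagonal. Besides, if $k\le n$ and $m=\frac1k\tr R$, then
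\begin{equation}\label{eq:B}
\E\tr\varphi(XX^*)\le k\,\E\,\varphi(m\,\xi_{k/n}).
\end{equation}
\end{theorem}

For instance, for $0<\alpha<1$,
$$\E\tr(XX^*)^\alpha\le\Gamma(1+\alpha)\,\frac{\tr R^\alpha+\tr T^\alpha}{2},$$
and the reverse inequality holds for $1<\alpha<2$. The theorem also shows that among square Gaussian matrices with a given value of $\E\norm{X}_2^2$, the quantity $\E\ln\det(I+XX^*)$ is maximal for a diagonal matrix with entries of equal variance. In wireless communications, such matrices were known to outperform matrices with i.i.d.\ entries \cite{OO}. It is essential that the $z_i$ be complex. Over the reals, Clifford algebras provide spaces of any dimension made of multiples of orthogonal matrices.

\section{Proof of the main theorems}

We begin with an estimate which is valid for every Gaussian matrix. We set
$$L=\E\, e^{-XX^*},\qquad M=\E\, e^{-X^*X}.$$

\begin{lemma}\label{lem:ibp}
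We have
\begin{equation}\label{eq:ibp}
\tr(I_k-L)\le\int_0^1\tr(RL)^{s}\,\tr(TM)^{1-s}\,ds\le\frac{\tr(RL)+\tr(TM)}2 .
\end{equation}
If the two extreme terms are equal, then $X$ is diagonal.
\end{lemma}

\begin{proof}
Write $1-e^{-x}=xg(x)$, so that $\tr(I_k-e^{-XX^*})=\sum_iz_i\tr\big(U_iX^*g(XX^*)\big)$. With $\bar\partial_i=\partial/\partial\bar z_i$, we have for $j\ge1$
$$\bar\partial_i\big(X^*(XX^*)^{j-1}\big)=\sum_{a+b=j-1}(X^*X)^aU_i^*(XX^*)^b .$$
The divided difference of $x^j$ is $\sum_{a+b=j-1}y^ax^b$, and that of $1-e^{-x}$ is $\int_0^1e^{-sx-(1-s)y}ds$. Summing the power series of $g$ therefore gives
$$\bar\partial_i\big(X^*g(XX^*)\big)=\int_0^1e^{-(1-s)X^*X}U_i^*e^{-sXX^*}ds .$$
Both this expression and $X^*g(XX^*)$ are bounded, so we can use the formula $\E[z_iF]=\E[\bar\partial_iF]$. Let $(e_a)$ and $(f_b)$ be orthonormal eigenbases of $XX^*$ and $X^*X$, with eigenvalues $(x_a)$ and $(y_b)$, and let $\nu_{ab}=\sum_i|\langle e_a,U_if_b\rangle|^2$. We obtain
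$$\tr(I_k-L)=\int_0^1\E\sum_{a,b}\nu_{ab}\,e^{-sx_a-(1-s)y_b}\,ds .$$
On the other hand $\E\sum\nu_{ab}e^{-x_a}=\tr(RL)$ and $\E\sum\nu_{ab}e^{-y_b}=\tr(TM)$. H\"older's inequality gives the first inequality in \eqref{eq:ibp}, and convexity in $s$ gives the second one.

We have $\int_0^1e^{-sx-(1-s)y}ds\le\frac12(e^{-x}+e^{-y})$, with equality only for $x=y$. So if the extreme terms of \eqref{eq:ibp} are equal, then almost surely $x_a=y_b$ whenever $\nu_{ab}\neq0$. This means that $XX^*U_l=U_lX^*X$ for all $l$. Identifying the coefficients of $z_i\bar z_j$ yields
$$U_iU_j^*U_l=U_lU_j^*U_i .$$
By this relation and its adjoint, $U_iU_j^*U_lU_h^*=U_lU_j^*U_iU_h^*=U_lU_h^*U_iU_j^*$. The matrices $U_iU_j^*$ thus form a commuting family which is stable under adjoints, and they have a common orthonormal eigenbasis. Let $e$ belong to this basis, with $U_iU_j^*e=c_{ij}e$. Then $(c_{ij})$ is the Gram matrix of the vectors $U_i^*e$, and $c_{ij}c_{lh}=c_{lj}c_{ih}$. So these vectors lie on a single line. For another basis vector $e'$ we have $\langle U_i^*e,U_j^*e'\rangle=0$, so the lines are orthogonal. Hence $X$ is diagonal.
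\end{proof}

In general we have no control on $\tr(RL)$ and $\tr(TM)$. We get around this by working at the maximizer of a functional whose first variation is $I_k-L$. Let
$$\Ein(x)=\int_0^x\frac{1-e^{-u}}u\,du .$$
This entire function is nonnegative and concave on $\R_+$, and it is $O(\ln x)$ at infinity. It satisfies $x\Ein'(x)=1-e^{-x}$, whence $\E\Ein(r\xi_1)=\ln(1+r)$ for $r\ge0$.

\begin{prop}\label{prop:ein}
Theorem \ref{thm:gauss} holds for $\varphi=\Ein$.
\end{prop}

\begin{proof}
We fix $k$ and $n$ and set $F(X)=\E\tr\Ein(XX^*)$. This is a continuous function of the covariance of $X$, whose trace is $\tr R$. By concavity $F(X)\le k\Ein(\tr R/k)$, which is $o(\tr R)$ at infinity. For self-adjoint $C\in\M_k(\C)$ and $C'\in\M_n(\C)$,
\begin{equation}\label{eq:var}
\frac{d}{du}\Big|_{u=0}F\big((I_k+uC)X\big)=2\tr\big(C(I_k-L)\big),\qquad
\frac{d}{du}\Big|_{u=0}F\big(X(I_n+uC')\big)=2\tr\big(C'(I_n-M)\big).
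\end{equation}

\emph{Proof of \eqref{eq:A}.} Assume that it fails for some Gaussian matrix. Then for $\varepsilon>0$ small enough, the function
\begin{equation}\label{eq:func}
F(X)-\tfrac12\tr\ln(I_k+R)-\tfrac12\tr\ln(I_n+T)-\varepsilon\tr R
\end{equation}
takes a positive value. It vanishes at $0$ and tends to $-\infty$ as $\tr R\to\infty$, so it attains its maximum at some $X\ne0$. Under $X\mapsto(I_k+uC)X$, the derivatives of $R$ and $T$ at $u=0$ are $CR+RC$ and $2\sum_iU_i^*CU_i$. By \eqref{eq:var}, the maximizer satisfies
$$I_k-L=\tfrac12R(I_k+R)^{-1}+\tfrac12\sum_iU_i(I_n+T)^{-1}U_i^*+\varepsilon R,$$
and symmetrically for $M$. We choose bases in which $R$ and $T$ are diagonal, with entries $(r_a)$ and $(t_b)$, and we set
$$\pi_{ab}=\sum_i|(U_i)_{ab}|^2,\qquad\kappa_{ab}=\frac1{2(1+r_a)}+\frac1{2(1+t_b)}+\varepsilon .$$
Since $\sum_b\pi_{ab}=r_a$ and $\sum_a\pi_{ab}=t_b$, the diagonal entries of the two equations read
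$$1-L_{aa}=\sum_b\pi_{ab}\kappa_{ab},\qquad 1-M_{bb}=\sum_a\pi_{ab}\kappa_{ab}.$$
Consequently
\begin{equation}\label{eq:key}
\tr(I_k-L)-\frac{\tr(RL)+\tr(TM)}2=\sum_{a,b}\pi_{ab}\left[\Big(1+\frac{r_a+t_b}2\Big)\kappa_{ab}-1\right].
\end{equation}
By the inequality between the arithmetic and harmonic means of $1+r_a$ and $1+t_b$, every bracket is at least $\varepsilon$. So \eqref{eq:key} is positive, which contradicts Lemma \ref{lem:ibp}.

If $X$ gives equality in \eqref{eq:A}, then it maximizes \eqref{eq:func} with $\varepsilon=0$. The same computation shows that \eqref{eq:key} is nonnegative, and $X$ is diagonal by Lemma \ref{lem:ibp}. Conversely, if $X$ is diagonal then $|X_{aa}|^2$ has the law of $r_a\xi_1$, and equality holds for every $\varphi$ under consideration.

\emph{Proof of \eqref{eq:B}.} Let $\theta=k/n$ and $\phi(m)=\E\Ein(m\xi_\theta)$. For $0\le x<1$ we define the increasing function
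$$\mu(x)=\int_0^x\frac{dy}{(1-y)(1-\theta y)} .$$
If $\theta<1$, then $\mu(x)=\frac1{1-\theta}\ln\frac{1-\theta x}{1-x}$ and $\E\, e^{-m\xi_\theta}=\frac{1-\theta}{e^{m(1-\theta)}-\theta}$. If $\theta=1$, these are $\frac x{1-x}$ and $\frac1{1+m}$. Since $m\phi'(m)=1-\E\, e^{-m\xi_\theta}$, a direct computation gives in both cases, for $m>0$ and $0<x<1$,
\begin{equation}\label{eq:mu}
\mu\big(m\phi'(m)\big)=m,\qquad\int_0^1(1-x)^s(1-\theta x)^{1-s}ds=\frac x{\mu(x)} .
\end{equation}

Assume that \eqref{eq:B} fails. As above, for a small $\varepsilon>0$ the function $F(X)-k\phi(\tr R/k)-\varepsilon\tr R$ attains its maximum at some $X\ne0$. With $m=\tr R/k$ and $\kappa=\phi'(m)+\varepsilon$, equation \eqref{eq:var} gives
$$I_k-L=\kappa R,\qquad I_n-M=\kappa T .$$
Let $x=\kappa m=\frac1k\tr(I_k-L)\in(0,1)$. By the Cauchy--Schwarz inequality,
$$\tr(RL)=km-\kappa\tr R^2\le km(1-x),\qquad\tr(TM)=km-\kappa\tr T^2\le km(1-\theta x).$$
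Lemma \ref{lem:ibp} and \eqref{eq:mu} now give $kx\le km\,x/\mu(x)$, that is $\mu(x)\le m$. But $x>m\phi'(m)$, so $\mu(x)>m$ by \eqref{eq:mu}. This is a contradiction.
\end{proof}

To reach the entropy we use the following formula, where $\psi$ is either $\Ein$ or $x\mapsto\ln(1+x)$:
\begin{equation}\label{eq:frullani}
x\ln x=\int_0^\infty\big(x\psi(p)-\psi(px)\big)\frac{dp}{p^2}.
\end{equation}
Indeed for $x>0$ the integral over $[\delta,\infty)$ equals $x\int_\delta^{\delta x}\psi(p)p^{-2}dp$, and $\psi(p)\sim p$ at $0$. By concavity of $\psi$, the integrand has the sign of $x-1$.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Each of the four functions can be written as
$$\varphi(x)=\int_0^\infty\big(\Ein(px)-c(p)x\big)w(p)\,dp,\qquad w>0 .$$
For $\ln(1+x)$ we take $c=0$ and $w=e^{-p}$. For $-x\ln x$ this is \eqref{eq:frullani}. For the powers it follows by scaling, with $w$ a multiple of $p^{-1-\alpha}$, and with $c=0$ if $\alpha<1$ and $c(p)=p$ if $\alpha>1$. For each $x$ the integrand has constant sign, so Fubini's theorem applies. Linear functions give equality in \eqref{eq:A} and \eqref{eq:B}. It remains to apply Proposition \ref{prop:ein} to $\sqrt pX$ and to integrate. If $X$ is not diagonal, then \eqref{eq:A} is strict for every $p>0$.
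\end{proof}

We now turn to subspaces. Given an orthonormal basis $u_1,\dots,u_d$ of $V$, let $X_V=\sqrt{k/d}\,\sum_iz_iu_i$, for which $\tr R=k$. We have $X_V=\sqrt{kY}\,x$, where $Y=\frac1d\sum_i|z_i|^2$ is independent of the uniform unit vector $x$ of $V$. By \eqref{eq:Q},
\begin{equation}\label{eq:polar}
\frac1k\,\E\tr\big(X_VX_V^*\ln(X_VX_V^*)\big)=\ln k-\Hav(V)+(1-\gamma-Q_d).
\end{equation}
We denote by $\mathrm{MP}_\theta$ the Marchenko--Pastur law with mean $1$ and variance $\theta$. It is the limiting spectral law of $X_VX_V^*$ when $V$ is the whole space and $k/n\to\theta$. Page's formula \cite{Page,FK} gives $\int x\ln x\,d\mathrm{MP}_\theta=\theta/2$. The next proposition shows that no large subspace improves on this value.

\begin{prop}\label{prop:page}
Let $k/n\to\theta\in(0,1]$ and $d/n\to\infty$. For any subspaces $V$ of dimension $d$,
$$\liminf_{n\to\infty}\big(\ln k-\Hav(V)\big)\ge\theta/2 .$$
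\end{prop}

\begin{proof}
Let $f_n(p)=\frac1k\E\ln\det(I_k+pX_VX_V^*)$. By \eqref{eq:frullani}, the left side of \eqref{eq:polar} is $\int_0^\infty(\ln(1+p)-f_n(p))p^{-2}dp$, and the integrand is nonnegative by Jensen's inequality. By Fatou's lemma it is enough to prove that for each $p>0$,
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty} f_n(p)\le\int\ln(1+px)\,d\mathrm{MP}_\theta(x).
\end{equation}

We first truncate. Let $K\ge1$, let $P$ and $P'$ be the spectral projections on $[0,K]$ of the matrices $R$ and $T$ of $X_V$, and let $X=PX_VP'=\sum_iz_iU_i$. The rank of $X_V-X$ is at most $2k/K$. The interlacing of singular values, the bound $\ln(1+y)\le\sqrt y$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:trunc}
f_n(p)\le\frac1k\E\ln\det(I_k+pXX^*)+\sqrt{2p/K}.
\end{equation}
From now on $R$ and $T$ refer to $X$. We have $R\le KI_k$, $T\le KI_n$ and $\tr R\le k$. Moreover $\norm{\sum_iw_iU_i}_2^2\le\eta\sum_i|w_i|^2$ for all $w$, where $\eta=k/d\to0$. Implicit constants below depend only on $p$, $K$ and $\theta$.

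Let $\Psi(B)=\sum_iU_iBU_i^*$, with adjoint $\Psi^*$. For $0\le s\le p$ we set
$$G=(I_k+sXX^*)^{-1},\quad G'=(I_n+sX^*X)^{-1},\quad A_s=\E\, G,\quad B_s=\E\, G'.$$
By operator convexity of the inverse, the spectra of $A_s$ and $B_s$ lie in $[(1+pK)^{-1},1]$. Their derivatives in $s$ have operator norm at most $K$. Since $\bar\partial_i(X^*G)=G'U_i^*G$, integration by parts gives
\begin{equation}\label{eq:dyson}
I_k-A_s=s\,\E[\Psi(G')G],\qquad I_n-B_s=s\,\E[G'\Psi^*(G)].
\end{equation}
The maps $z\mapsto G$ and $z\mapsto G'$ are $\sqrt{s\eta}$-Lipschitz for $\norm{\cdot}_2$. By the Gaussian Poincar\'e inequality, the variance of $\tr(CG')$ is $O(\eta\norm C_2^2)$ for any matrix $C$. The squared Hilbert--Schmidt norm of the map $\Psi$ is $\sum_{i,j}|\tr(U_i^*U_j)|^2\le\eta k$. Summing the variances of the entries of $\Psi(G')$, we get
$$\E\norm{\Psi(G')-\Psi(B_s)}_2^2=O(\eta^2k),$$
and likewise for $\Psi^*(G)$. Hence \eqref{eq:dyson} shows that the matrices
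\begin{equation}\label{eq:grad}
s\Psi(B_s)+I_k-A_s^{-1}\qquad\text{and}\qquad s\Psi^*(A_s)+I_n-B_s^{-1}
\end{equation}
have Hilbert--Schmidt norm $O(\eta\sqrt k)$. They are the partial gradients at $(A_s,B_s)$ of
$$\mathcal P_s(A,B)=s\tr(A\Psi(B))+\tr(A-I_k-\ln A)+\tr(B-I_n-\ln B).$$
So the derivative of $s\mapsto\mathcal P_s(A_s,B_s)$ is $\tr(A_s\Psi(B_s))+O(\eta k)$. By \eqref{eq:dyson}, the same is true of the derivative $s^{-1}\tr(I_k-A_s)$ of $\E\ln\det(I_k+sXX^*)$. Both functions vanish at $0$, therefore
\begin{equation}\label{eq:equiv}
\E\ln\det(I_k+pXX^*)=\mathcal P_p(A_p,B_p)+O(\eta k).
\end{equation}

Let $a,b\in[(1+p)^{-1},1]$. The function $u\mapsto\mathcal P_p(a^uA_p^{1-u},b^uB_p^{1-u})$ is the sum of an affine function and of a nonnegative combination of exponentials, so it is convex. Its derivative at $0$ is $O(\eta k)$ by the bound on \eqref{eq:grad}. Comparing its values at $0$ and $1$, we get
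\begin{equation}\label{eq:scalar}
\mathcal P_p(A_p,B_p)\le pkab+k(a-1-\ln a)+n(b-1-\ln b)+O(\eta k).
\end{equation}
When $V$ is the whole space, nothing is truncated, $\eta=1/n$, and $A_p$ and $B_p$ are scalar by unitary invariance. We choose $a$ and $b$ to be these two scalars. By \eqref{eq:equiv} for the whole space, the right side of \eqref{eq:scalar} is then $k\int\ln(1+px)\,d\mathrm{MP}_\theta+o(k)$. Combining this with \eqref{eq:trunc} and \eqref{eq:equiv}, and letting $n\to\infty$ and then $K\to\infty$, we obtain \eqref{eq:goal}.
\end{proof}

It remains to construct subspaces which match these bounds. The first lemma passes from the average entropy to the minimum.

\begin{lemma}\label{lem:dvor}
Consider a sequence of subspaces $W\subset\C^k\otimes\C^n$ of dimension $N$, with $2\le k\le n$, such that $\ln k-\Hav(W)$ is bounded. Let $V$ be a uniformly random subspace of $W$ of dimension $d\ge1$. If $d\ln k/N\to0$, then $H_{\min}(V)-\Hav(W)\to0$ in probability.
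\end{lemma}

\begin{proof}
We use Dvoretzky's theorem in the following form, see \cite{ASW} and \cite[Chapter 7]{AS}. There is $c>0$ with this property. Let $f$ be a $1$-Lipschitz function on the unit sphere of $\C^N$ which is invariant under multiplication by phases, let $0<\varepsilon<1$ and let $d\le c\varepsilon^2N$. Then with probability at least $1-e^{-c\varepsilon^2N}$, one has $|f-\E f|\le\varepsilon$ on the unit sphere of a random subspace of dimension $d$.

Let $h(y)=y\ln y-y+1$, and for $\sigma$ in the unit ball of $\R^k$ let $D(\sigma)=\frac1k\sum_ih(k\sigma_i^2)$. If $\sigma$ lists the singular values of a unit vector $x$, then $D(\sigma)=\ln k-H(xx^*)$. There is an absolute constant $C$ such that $y\ln^2y\le C(\ln k)h(y)$ for $0\le y\le k$. Hence
$$|\nabla D|^2=4\sum_i\sigma_i^2\ln^2(k\sigma_i^2)\le4C(\ln k)D .$$
Ordered singular values are $1$-Lipschitz for $\norm\cdot_2$, so $f(x)=\sqrt{\ln k-H(xx^*)}$ is $\sqrt{C\ln k}$-Lipschitz. Dvoretzky's theorem shows that the supremum of $|f-\E f|$ on the unit sphere of $V$ tends to $0$ in probability. Finally $\E f^2=\ln k-\Hav(W)$ is bounded, and $f$ has variance $O(\ln k/N)$ by the Poincar\'e inequality on the sphere.
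\end{proof}

The next lemma explains where the geometric law comes from. The operators which it uses also describe the optimal cloning of pure states \cite{Wer}.

\begin{lemma}\label{lem:boson}
Let $k/n\to\theta\in(0,1]$ and $\varepsilon>0$. There is $c>0$ such that for $n$ large enough, $\C^k\otimes\C^n$ contains a subspace $W$ with $\dim W\ge cn$ and $\ln k-\Hav(W)\le\EE(\theta)+\varepsilon$.
\end{lemma}

\begin{proof}
The symmetric power $\mathrm{Sym}^\ell(\C^q)$ has an orthonormal basis $(e_\beta)$ indexed by the $\beta\in\N^q$ with sum $\ell$. Let
$$a_i:\mathrm{Sym}^{\ell+1}(\C^q)\to\mathrm{Sym}^{\ell}(\C^q),\qquad a_ie_\beta=\sqrt{\beta_i}\,e_{\beta-\delta_i},$$
be the annihilation operators, where $(\delta_i)$ is the canonical basis. They are matrices of size $k_0\times n_0$, with $k_0/n_0=(\ell+1)/(\ell+q)$. By covariance under the unitary group of $\C^q$, the matrix $a(w)=\sum_iw_ia_i$ has the same singular values as $|w|a_1$. Moreover $a_1a_1^*e_\beta=(1+\beta_1)e_\beta$. So every unit vector of the form $a(w)$ has entropy
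$$\ln k_0-\E[\zeta\ln\zeta],\qquad\zeta=\frac q{\ell+q}(1+\beta_1),$$
where $\beta$ is uniform among the multi-indices with sum $\ell$. For $j\le\ell$,
$$\P(\beta_1\ge j)=\prod_{i=0}^{j-1}\frac{\ell-i}{\ell+q-1-i}\le\Big(\frac\ell{\ell+q-1}\Big)^j .$$
If $q\to\infty$ and $\ell/(\ell+q)\to\theta'\in(0,1)$, then $\zeta$ converges in law to $\xi_{\theta'}$ with uniformly exponential tails, so $\E[\zeta\ln\zeta]\to\EE(\theta')$. Since $\EE$ is continuous, we can fix $q$ and $\ell$ such that
$$\E[\zeta\ln\zeta]+\frac1q+\Big|\ln\frac{\theta n_0}{k_0}\Big|<\EE(\theta)+\varepsilon .$$

Let $r=\lfloor\min(k/k_0,n/n_0)\rfloor$. Let $W$ be the space of block diagonal matrices with blocks $a(w_1),\dots,a(w_r)$, completed with zeros. It has dimension $rq$. If $p_1,\dots,p_r$ are the squared norms of the blocks of a unit vector of $W$, its entropy is $\ln k_0-\E[\zeta\ln\zeta]-\sum_jp_j\ln p_j$. For a uniform unit vector, $\E\sum_jp_j^2=\frac{q+1}{rq+1}$, so Jensen's inequality gives $-\E\sum_jp_j\ln p_j\ge\ln r-1/q$. Thus
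$$\ln k-\Hav(W)\le\ln\frac k{rk_0}+\E[\zeta\ln\zeta]+\frac1q ,$$
and $k/(rk_0)$ tends to $\max(1,\theta n_0/k_0)$.
\end{proof}

For fixed $d$ we discretize the Scrooge ensemble of \cite{JRW}. We allow a general density matrix, as this is needed in Section 4.

\begin{lemma}\label{lem:scrooge}
Let $\lambda\in\M_d(\C)$ be an invertible density matrix. There is a self-adjoint matrix $\Omega$ with $\tr\Omega=Q(\lambda)$, and for $k$ large there are linear maps $J_k$ from $\C^d$ to the diagonal $k\times k$ matrices, with the following properties. One has $J_k^*J_k=\lambda$, and with $x_w=J_kw/\norm{J_kw}_2$,
\begin{equation}\label{eq:scrooge}
\norm{J_kw}_2^2\,\big(\ln k-H(x_wx_w^*)\big)\underset{k\to\infty}{\longrightarrow}\langle w,\Omega w\rangle
\end{equation}
uniformly over unit vectors $w$. If $\lambda=I_d/d$, then $\Omega=Q_dI_d/d$.
\end{lemma}

\begin{proof}
Let $Z=\lambda^{1/2}(z_1,\dots,z_d)^T$, and let $\omega$ be the law of $Z/|Z|$ under the probability $|Z|^2d\P$. Choose unit vectors $\psi_1,\psi_2,\dots$ whose empirical measures converge weakly to $\omega$. Then $\lambda^{(k)}=\frac1k\sum_{a\le k}\psi_a\psi_a^*$ tends to $\lambda$. We set $v_a=\lambda^{1/2}(\lambda^{(k)})^{-1/2}\psi_a$, and we let $J_kw$ be the diagonal matrix with entries $v_a^*w/\sqrt k$. Then $J_k^*J_k=\lambda$, and the left side of \eqref{eq:scrooge} is
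$$\frac1k\sum_{a\le k}|v_a^*w|^2\ln\frac{|v_a^*w|^2}{\langle w,\lambda w\rangle}.$$
The summand is jointly continuous in $(v_a,w)$, and $\max_a|v_a-\psi_a|\to0$. So this expression converges uniformly in $w$ to
$$\E\left[|Z^*w|^2\ln\frac{|Z^*w|^2}{\langle w,\lambda w\rangle\,|Z|^2}\right].$$
Since $|Z^*w|^2/\langle w,\lambda w\rangle$ has the law of $\xi_1$, the limit is $\langle w,\Omega w\rangle$ with $\Omega=(1-\gamma)\lambda-\E[ZZ^*\ln|Z|^2]$. By \eqref{eq:Q}, $\tr\Omega=Q(\lambda)$. If $\lambda=I_d/d$, then $\Omega$ is scalar by unitary invariance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:B} with $\varphi(x)=-x\ln x$ and $m=1$, the left side of \eqref{eq:polar} is at least $\EE(k/n)$. This is \eqref{eq:nonasymp}. It gives the lower bound on $\ln k-S_{k,n,d}$ in (i) and (ii), and Proposition \ref{prop:page} gives it in (iii).

For the upper bound in (i), we take the range of the map $J_k$ of Lemma \ref{lem:scrooge} with $\lambda=I_d/d$. In (ii), we apply Lemma \ref{lem:dvor} to the subspace $W$ of Lemma \ref{lem:boson} and let $\varepsilon\to0$. Lemma \ref{lem:dvor} applied to the whole space gives the statement on random subspaces, and with it the upper bound in (iii).

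Finally we apply Proposition \ref{prop:ein} to the whole space and let $n\to\infty$. This gives $\int\Ein(px)\,d\mathrm{MP}_\theta\le\E\Ein(p\xi_\theta)$ for all $p>0$. If equality held for all $p$, differentiating would show that $\mathrm{MP}_\theta$ and $\xi_\theta$ have the same Laplace transform. This is impossible, since $\mathrm{MP}_\theta$ has compact support and $\xi_\theta$ is unbounded. So the inequality is strict on an interval, and \eqref{eq:frullani} gives $\EE(\theta)<\theta/2$.
\end{proof}

\section{Application to Quantum Information Theory}

\subsection{Preliminaries on entanglement and capacities}

Let $\rho$ be a state on $\C^k\otimes\C^n$, with marginals $\rho_1$ and $\rho_2$. Its \emph{entanglement of formation}, denoted by $E_F(\rho)$, is the minimum of $\sum_jp_jH(x_jx_j^*)$ over the decompositions $\rho=\sum_jp_j|x_j\rangle\langle x_j|$ into pure states. By Carath\'eodory's theorem, allowing continuous decompositions does not change the minimum.

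A quantum channel $\Phi$ on $\M_d(\C)$ is obtained from an isometry $\C^d\to\C^k\otimes\C^n$ by tracing out the second factor. Tracing out the first one gives the \emph{complementary channel} $\Phi^c$. The \emph{Holevo capacity} is
$$\chi(\Phi)=\sup\Big\{H\Big(\sum_jp_j\Phi(\rho_j)\Big)-\sum_jp_jH(\Phi(\rho_j))\Big\},$$
where the supremum is over ensembles of input states, which may again be continuous. The \emph{classical capacity} $C(\Phi)=\lim_r\frac1r\chi(\Phi^{\otimes r})$ is at least $\chi(\Phi)$, with equality for entanglement breaking channels \cite{Shor}.

\subsection{Maximal entanglement for a given spectrum}

\begin{theorem}\label{thm:EF}
Every state $\rho$ on $\C^k\otimes\C^n$ satisfies
\begin{equation}\label{eq:EF}
E_F(\rho)\le\frac{H(\rho_1)+H(\rho_2)}2-Q(\rho).
\end{equation}
Fix an invertible density matrix $\lambda\in\M_d(\C)$. As $n\to\infty$, the maximum of $E_F$ over the states on $\C^n\otimes\C^n$ with the same nonzero eigenvalues as $\lambda$ is $\ln n-Q(\lambda)-o(1)$.
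\end{theorem}

\begin{proof}
Let $X$ be a Gaussian matrix with covariance $\rho$. Then $R$ and $T$ have the same spectra as $\rho_1$ and $\rho_2$, and $\norm X_2^2$ has the law of the variable $Y$ in \eqref{eq:Q}. By \eqref{eq:A} with $\varphi(x)=-x\ln x$,
\begin{align}
\E\left[\norm X_2^2\,H\Big(\frac{XX^*}{\norm X_2^2}\Big)\right]
&=1-\gamma-Q(\rho)-\E\tr\big(XX^*\ln(XX^*)\big)\nonumber\\
&\le\frac{H(\rho_1)+H(\rho_2)}2-Q(\rho).\label{eq:ens}
\end{align}
Since $\rho=\E\,|X\rangle\langle X|$, the left side is at least $E_F(\rho)$. This proves \eqref{eq:EF}, and shows that the maximum is at most $\ln n-Q(\lambda)$.

Conversely let $\rho=J_nJ_n^*$, with $J_n$ as in Lemma \ref{lem:scrooge}. It has the required eigenvalues. Its decompositions are of the form $\sum_j|J_nw_j\rangle\langle J_nw_j|$ with $\sum_jw_jw_j^*=I_d$, so that $\sum_j|w_j|^2=d$. By \eqref{eq:scrooge}, the average entropy of such a decomposition is $\ln n-\sum_j\langle w_j,\Omega w_j\rangle+o(1)$, uniformly over decompositions. The sum equals $\tr\Omega=Q(\lambda)$.
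\end{proof}

\subsection{Application to the capacities of complementary channels}

The no-hiding and no-masking theorems \cite{BP,MPSS} say that for $d\ge2$, the channels $\Phi$ and $\Phi^c$ cannot both be constant. We can now say exactly how much classical information must be available at the two outputs.

\begin{theorem}\label{thm:mask}
Every quantum channel $\Phi$ on $\M_d(\C)$ with finite-dimensional output satisfies
$$C(\Phi)+C(\Phi^c)\ge\chi(\Phi)+\chi(\Phi^c)\ge2Q_d .$$
For every $d$ and every $\varepsilon>0$, there is such a channel with $C(\Phi)=C(\Phi^c)\le Q_d+\varepsilon$.
\end{theorem}

\begin{proof}
Let $V$ be the range of the isometry, and let $\rho$ be the projection on $V$ divided by $d$. The uniform ensemble of pure inputs gives
$$\chi(\Phi)\ge H(\rho_1)-\Hav(V),\qquad\chi(\Phi^c)\ge H(\rho_2)-\Hav(V).$$
For this state $\rho$, the left side of \eqref{eq:ens} is $\Hav(V)$ and $Q(\rho)=Q_d$. The inequality follows.

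Conversely, take the isometry $\sqrt d\,J_k$ given by Lemma \ref{lem:scrooge} with $\lambda=I_d/d$. Its range consists of diagonal matrices, so $\Phi=\Phi^c$ and all the outputs are diagonal. In particular $\Phi$ is entanglement breaking, and $C(\Phi)=\chi(\Phi)\le\ln k-H_{\min}(V)$. The right side tends to $Q_d$ as $k\to\infty$.
\end{proof}

For one qubit the optimal constant is $2Q_2=2\ln2-1$, and it tends to $2(1-\gamma)$ as $d\to\infty$.

We conclude with the cases which remain open. Theorem \ref{thm:main} does not give the limit of $\ln k-S_{k,n,d}$ when $d$ is fixed and $\theta<1$. It does not give it either when $d$ lies between the orders $n/\ln n$ and $n$, where by monotonicity in $d$ every limit point is in $[\EE(\theta),\theta/2]$. Finally, in the regime of \cite{BCN1,BCN2,CP}, where $k$ is fixed and $d$ is proportional to $n$, the bound \eqref{eq:nonasymp} holds but is not sharp. We do not know the limit of $S_{k,n,d}$ there.

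\end{document}
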